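\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{prblm}{Problem}
\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{rmrk}{Remark}
\newtheorem{dfntn}{Definition}
\newcommand{\bproof}{\paragraph{Proof.}}
\newcommand{\eproof}{\hfill$\Box$\medskip}
\newcommand{\U}{\mathcal U^{m+1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\kk}{\langle k\rangle}
\newcommand{\eps}{\varepsilon}
\title{Exact fitting of Lagrangian observations by the initial temperature in the unforced Primitive Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the range of the Lagrangian observation operator for the three-dimensional Primitive Equations with viscosity, heat diffusion and non-zero buoyancy, in a horizontally periodic layer with Dirichlet conditions. There is no forcing and the fluid starts from rest. The only control is a smooth initial temperature, whose size is not restricted. We prove that the floats at finitely many interior depths can be made to follow the flows of arbitrary smooth vector fields, one for each depth, uniformly on a given time interval and up to any given error. The final state can be brought close to an arbitrary target at the same time. As a consequence, a finite set of float positions can be fitted exactly if and only if it never puts two floats at the same point.
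\end{abstract}

\noindent\textbf{Key-words:} Primitive Equations, Lagrangian observations, controllability, variational data assimilation

\tableofcontents

\section*{Introduction}

Currents in the deep ocean are measured by floats which drift at a fixed depth. Variational data assimilation turns their positions into an estimate of the ocean, by looking for the initial state whose evolution fits them best. Nodet studied this method numerically in \cite{Nodet06}. In \cite{Nodet08} she proved that the regularized problem has an optimal control when the model is given by the Primitive Equations (PEs). She also reported that her computations needed prior information on temperature and salinity in order to converge.

This suggests asking what the floats can do when the temperature is unknown. Are there observations that no initial state explains? One might expect so. The model is dissipative, its solutions are analytic in time, and nothing acts on the fluid after $t=0$. We show that the only obstruction is that two floats cannot meet. Starting from rest, the initial temperature alone makes the floats perform any smooth motion approximately, and it fits any finite set of observations without collisions exactly.

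The closest results that we know use a control which acts throughout the time interval. Lagrangian controllability was obtained with boundary controls by Glass and Horsin \cite{GH} for the Euler equations and by Liao, Sueur and Zhang \cite{LSZ} for the Navier--Stokes equations with Navier conditions. It was obtained with body forces by Nersesyan \cite{Ner}; see also \cite{KNRT}. A heat source controls the PEs, by Boulvard, Gao and Nersesyan \cite{BGN}, and the Boussinesq system, by Nersesyan and Rissel \cite{NR}. Here there is no source, the walls are no-slip, and the prescribed motions need not preserve area. Our result also implies that the time-$T$ map of the PEs has dense range. Bardos and Tartar \cite{BT} asked about this property for the Navier--Stokes equations; see \cite{CFKM} for density in a weaker norm.

The main step is to store a command in the initial state and release it at a chosen time. A large temperature profile $\sin nz$ has a long-wave instability, like the Kolmogorov flow of Meshalkin and Sinai \cite{MS}, and diffusion switches this instability off at a time that we can choose. We use it to deliver an arbitrary temperature field while the fluid stays almost still. That temperature produces a thin jet, which moves the floats and disappears, and it also contains the next command. High frequencies are used to feed low ones in \cite{AS,BGN,NR} for control, and in \cite{BP,Pal} for norm inflation. Our jets come from Prandtl's transposition of boundary layers \cite{Pr}.

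Section \ref{sec:main} gives the setting and the two theorems. Section \ref{sec:stab} contains the stability estimates. In section \ref{sec:four} we construct four families of solutions, and in section \ref{sec:end} we join them to prove the theorems.

\section{Statement of the problem and main results}\label{sec:main}

\subsection{The Primitive Equations}

Let $\Omega=\mathbb T^2\times(0,a)$, with $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ and variables $(x,z)$. The operators $\nabla$ and $\dv$ are horizontal, and $\Delta$ is the three-dimensional Laplacian. The state $X=(U,\theta)$ consists of the horizontal velocity and the temperature. As in \cite{Nodet08}, it solves
\begin{equation}\label{PE}
\left\{\begin{array}{l}
\partial_tU-\nu\Delta U+U\cdot\nabla U+w\partial_zU+\alpha U^\perp+\nabla p=0,\qquad \partial_zp=\beta\theta,\smallskip\\
\partial_t\theta-\nu\Delta\theta+U\cdot\nabla\theta+w\partial_z\theta+\gamma w=0,\qquad w=-\int_0^z\dv U\,dz',\smallskip\\
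X=0\ \text{ for }z\in\{0,a\},\qquad \dv\int_0^aU\,dz=0 .
\end{array}\right.
\end{equation}
Throughout, $\nu>0$ and $\beta\ne0$, while $\alpha,\gamma\in\mathbb R$ are arbitrary.

Fix an integer $m\ge2$. The space $\U$ consists of the states which satisfy the last line of (\ref{PE}) and which belong to $L^2_zH^m_x$ together with their first derivatives in $x$ and $z$. The system is locally well posed in $\U$ \cite[Theorem 1]{Nodet08}. We shall not need the global theory of \cite{CT}.

\subsection{The floats and the cost function}

Fix $T>0$ and distinct depths $z_1,\dots,z_r\in(0,a)$. The velocity of a solution in $C([0,T];\U)$ is continuous, and Lipschitz in $x$. The float maps $\Phi_l(t,\cdot):\mathbb R^2\to\mathbb R^2$ are therefore well defined by
$$\partial_t\Phi_l(t,x)=U(t,\Phi_l(t,x),z_l),\qquad \Phi_l(0,x)=x .$$
Consider $M$ floats, the $j$-th being released at $d_{0j}\in\mathbb R^2$ at depth $z_{l(j)}$. Let $0<t_1<\dots<t_q\le T$ be the observation times and $d_{ij}\in\mathbb R^2$ the observations. The cost function is
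$$\mathcal J(X_0)=\frac12\sum_{i=1}^q\sum_{j=1}^M|\Phi_{l(j)}(t_i,d_{0j})-d_{ij}|^2+\frac\omega2\|X_0\|_{\U}^2 .$$
We call the data \emph{compatible} if $d_{ij}\ne d_{ij'}$ modulo $2\pi\mathbb Z^2$ whenever $0\le i\le q$, $j\ne j'$ and $l(j)=l(j')$. The release points are always assumed to satisfy this condition.

\subsection{The problem and the main results}

\begin{prblm}
Which float motions are produced by solutions of (\ref{PE})? For which data can the observation term of $\mathcal J$ vanish?
\end{prblm}

\begin{thrm}\label{th1}
Let $b_1,\dots,b_r$ be smooth vector fields on $[0,T]\times\mathbb T^2$, with flows $\Psi_1,\dots,\Psi_r$ on $\mathbb R^2$. Let $X_T\in\U$ and $\eps>0$. There is $\theta_0\in C_c^\infty(\Omega)$ such that the solution with initial state $(0,\theta_0)$ belongs to $C([0,T];\U)$ and satisfies
$$\max_l\ \sup_{[0,T]\times\mathbb R^2}|\Phi_l-\Psi_l|\le\eps,\qquad \|X(T)-X_T\|_{\U}\le\eps .$$
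If the $b_l$ depend continuously, in $C^1$, on a parameter in a compact metric space, then $\theta_0$ can be chosen so that the $\Phi_l$ depend continuously on that parameter.
\end{thrm}

Every float motion is the flow of a Lipschitz field, and so is a uniform limit of smooth flows. Theorem \ref{th1} thus identifies the closure of the set of float motions.

\begin{thrm}\label{th2}
There is a solution in $C([0,T];\U)$ with $\Phi_{l(j)}(t_i,d_{0j})=d_{ij}$ for all $i,j$ if and only if the data are compatible. In that case, for any $X_T\in\U$ and $\eps>0$, it can be chosen with initial state $(0,\theta_0)$, $\theta_0\in C_c^\infty(\Omega)$, and with $\|X(T)-X_T\|_{\U}\le\eps$.
\end{thrm}

Both theorems are proved in section \ref{sec:end}.

\begin{rmrk}
Compatible data are dense. Hence, for all data, $\inf\mathcal J\to0$ as $\omega\to0$, and the misfit of optimal controls tends to zero. For $\omega=0$ an optimal control exists exactly when the data are compatible. The time-$T$ states of the optimal controls are then dense in $\U$, so the observations alone put no constraint on the forecast.
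\end{rmrk}

\begin{rmrk}
The hypothesis $\beta\ne0$ is necessary, since otherwise a fluid at rest stays at rest. The temperatures that we construct are extremely large and contain statically unstable layers. We give no estimate of their size, and we claim nothing about initial states subject to a prescribed bound.
\end{rmrk}

\section{Stability of the solutions}\label{sec:stab}

We rescale $x$ and $z$ by a common factor, and then $t$, $U$ and $\theta$, so that $\nu=\beta=1$ and $a=\pi$. The horizontal wave vectors $k$ now run over a lattice $k_0\mathbb Z^2$, and $X_k(z)$ denotes a Fourier coefficient. From now on $p$ is the primitive of $\theta$ in $z$ with zero vertical mean. The rest of the pressure does not depend on $z$, and is removed by the orthogonal projection onto the constraint $\dv\int U\,dz=0$. With this projection understood, (\ref{PE}) reads
$$\partial_tX+SX+AX+B(X,X)=0,$$
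$$S=-\Delta,\qquad AX=(\alpha U^\perp+\nabla p,\gamma w),\qquad B(X,X')=U\cdot\nabla X'+w\partial_zX' .$$

\subsection{Linear and non-linear estimates}

With norms in $L^2(0,\pi)$ on the right, we set
$$\|X_k\|^2=\|U_k\|^2+\|p_k\|^2,\qquad \|X_k\|_+^2=|k|^2\|X_k\|^2+\|\partial_zU_k\|^2+\|\partial_zp_k\|^2 .$$
Let $E$ be the space of real states which satisfy the constraint and have $\|X\|_E=\sum_k\|X_k\|<\infty$. The temperature is thus measured in $H^{-1}(0,\pi)$, and $S$ acts on $p$ with Neumann conditions. Replacing $p$ by $\theta$ in these norms defines a space $E^\sharp$, with $\U\subset E^\sharp\subset E$. We also put
$$E_0=\Big\{X\in E:\ \int_0^\pi U\,dz=0\Big\}.$$
On a time interval $I$, and in either $E$ or $E^\sharp$, we use
$$[X]_+=\sum_k\Big(\int_I\|X_k\|_+^2\Big)^{1/2},\qquad [X]=[X]_++\sum_k\sup_I\|X_k\|,\qquad [F]'=\sum_k\int_I\|F_k\| .$$
A \emph{solution} is always one with $[X]<\infty$.

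The energy identity for each $k$ gives
\begin{equation}\label{lin}
[X]\le C\big(\|X(0)\|_E+[\partial_tX+SX]'\big).
\end{equation}
We have $\|U_k\|_{H^1}+\|w_k\|_{H^1}\le C\|X_k\|_+$, and multiplication by an $H^1(0,\pi)$ function is bounded on $L^2$ and on $H^{-1}$. Therefore
\begin{equation}\label{bil}
[B(X,X')]'\le C[X]_+[X']_+,\qquad [AX]'+\int_I\sup_\Omega|U|\,dt\le C|I|^{1/2}[X]_+ .
\end{equation}
The first inequality remains true if every mode is multiplied by $e^{\varpi(k,t)}$, with $\varpi$ subadditive in $k$. Such weights go back to \cite{FT}.

We shall use the following form of the contraction principle.

\medskip\noindent\textbf{(C)} \emph{Suppose that a linear operator $\mathcal L$ has a right inverse of norm at most $C_1$, that a bilinear map $\mathcal B$ has norm at most $C_2$, and that $8C_1^2C_2\|R\|\le1$. Then $\mathcal LY+\mathcal B(Y,Y)=-R$ has a solution with $\|Y\|\le2C_1\|R\|$. It lies in the range of the right inverse and depends continuously on the data.}

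\subsection{Dependence on the initial state}

\begin{prpstn}\label{p:stab}
(a) The system is locally well posed in $E$. Given a compact set of data whose solutions exist on $[0,T']$, the solutions with nearby data exist on $[0,T']$, and the solution map is uniformly continuous at that set for the norm $[\cdot]$.

(b) A solution on $[0,T']$ with $X(0)\in\U$ belongs to $C([0,T'];\U)$.

(c) Let $X_T\in\U$ and $\eps>0$. For every small $t_0>0$, all solutions which start close enough to $X_T$ in $E$ satisfy $\int_0^{t_0}\sup|U|\,dt\le\eps$, and $\|X(t)-X_T\|_{\U}\le\eps$ for $t_0/2\le t\le t_0$.
\end{prpstn}

\bproof
For a given solution of the linear or of the non-linear equation, $[X]_+$ is small on short intervals, uniformly over compact families. So (a) follows from (\ref{lin}), (\ref{bil}) and a contraction in the norm $[\cdot]_+$, applied on finitely many short intervals.

The same argument works in $E^\sharp$. It also works with the weight $e^{t|k|}$, because $2|k|\le1+|k|^2$. Hence, for each $t'>0$, there is $c>0$ such that $[e^{c|k|}X]$ is finite on $[t',T']$ and depends continuously on the data. In particular $\|U\|_{\U}\in L^2(t',T')$. Since $H^m_x$ is an algebra, $\|B(X,X')\|_{L^2_zH^m_x}\le C\|U\|_{\U}\|X'\|_{\U}$. This gives local well-posedness in $\U$, and also
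$$\tfrac d{dt}\|X\|_{\U}^2\le C(1+\|U\|_{\U}^2)\|X\|_{\U}^2,$$
which proves (b).

For (c), take $t_0$ so small that the solution starting from $X_T$ satisfies both inequalities with $\eps/2$, and let $Y$ be the difference with a nearby solution. As $[e^{c|k|}Y]_+$ is small on $[t_0/8,t_0/4]$, at some time in this interval $e^{c|k|}Y$ is small in $E^\sharp$. Repeating the argument in $E^\sharp$, we find a time before $t_0/2$ at which $Y$ is small in $\U$. We conclude by continuity of the flow in $\U$, and by (\ref{bil}).
\eproof

\section{Four families of solutions}\label{sec:four}

\begin{dfntn}
A state $Z\in E$ is \emph{reached quickly} from a set $\mathcal A$ if, for every $\eps>0$, there is a solution on an interval $[0,t_*]$ with $t_*\le\eps$ such that
$$X(0)\in\mathcal A,\qquad\|X(t_*)-Z\|_E\le\eps,\qquad \max_l\int_0^{t_*}\sup_x|U(t,x,z_l)|\,dt\le\eps .$$
\end{dfntn}

In this section the targets, and the function $\zeta$ in section \ref{ss:pulse}, may depend continuously on a parameter in a compact metric space. The solutions then depend continuously on it for the norm $[\cdot]$, the estimates are uniform, and the durations do not depend on it. Indeed, by a partition of unity, a continuous family can be approximated by one with values in a finite-dimensional subspace of any given dense subspace. After that reduction, each solution is an explicit expression plus a correction given by (C). We omit the parameter from the notation. Symbols introduced within a proof are local to it.

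\subsection{Delivering a temperature at a prescribed time}

\begin{prpstn}\label{p:delay}
Let $T'>0$, $\eps>0$ and $(0,\Theta)\in E$. There is a solution on $[0,T']$ such that
$$X(0)\in E_0,\qquad \|X(T')-(0,\Theta)\|_E\le\eps,\qquad\int_0^{T'}\sup_\Omega|U|\,dt\le\eps .$$
\end{prpstn}

\bproof
Let $c_j=\sqrt{2/\pi}\cos jz$. By density we may assume that the pressure of $\Theta$ is a finite sum $\sum p_{kj}e^{ik\cdot x}c_j(z)$ with $1\le j\le j_0$. We shall choose a large $\Lambda$, then a small $\eta$, then a large integer $n$.

\emph{Step 1: the background.} Put
$$\tau_n=\tfrac72\log n,\qquad \tau=\tau_n+n^2(t-T')\in[\tau_-,\tau_n],\qquad\kappa=\Lambda e^{-\tau/2}.$$
Let $\theta_*(t,z)$ be the finite sine series which solves the heat equation and equals the horizontal mean of $\Theta$ at $t=T'$. Then $(0,\bar\theta)$, with $\bar\theta=\theta_*+n^4\kappa^2\sin nz$, solves (\ref{PE}). We look for
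$$X=(0,\bar\theta)+(n^{-2}\tilde U,\ \kappa\,\partial_zq),\qquad \int_0^\pi q\,dz=0,$$
and we write $y=(\tilde U,\partial_zq)$.

For $k\ne0$, decompose $\tilde U_k=-iu\,k/|k|+v$ with $v\perp k$. Then $u$ lies in the space $L_0^2$ of functions with zero mean. For $k=0$ put $u=0$ and $v=\tilde U_0$. We identify $y_k$ with $(u,q_k,v)$, and set $\kk=\max(|k|,k_0)$. The equation becomes
\begin{equation}\label{e:y}
\partial_\tau y_k+n^{-2}(|k|^2+S_z)y_k-|k|\kappa M_ny_k-Dy_k-R_ny_k=-n^{-4}B(y,y)_k .
\end{equation}
Here $S_z$ is the vertical part of $S$, and
$$M_n(u,q,v)=(q,L_nu,0),\qquad D(u,q,v)=(0,q/2,0).$$
With $Ju=\int_0^zu$, the symmetric operator $L_n$ on $L^2_0$ is given by
$$\langle L_nu,u'\rangle=-\int_0^\pi n\cos nz\,Ju\,\overline{Ju'}\,dz=\int_0^\pi\sin nz\,\big(u\,\overline{Ju'}+Ju\,\overline{u'}\big)\,dz .$$
In particular $\|M_n\|\le2$. The operator $R_n$ contains the Coriolis term and the term $(\gamma+\partial_z\theta_*)w$. Since $\kappa\ge\Lambda n^{-7/4}$,
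$$\|R_n\|\le C(n^{-2}+n^{-4}\kappa^{-1}|k|)\le Cn^{-1/4}\kk\kappa .$$

\emph{Step 2: approximation of $L_n$.} Let $s_j=\sqrt{2/\pi}\sin jz$, so that $Jc_j=s_j/j$. Fix $j_1>\max(j_0,1/\eta)$. Choose two real orthonormal families $(e_j)_{j\le j_1}$ and $(d_j)_{j\le j_1}$ in $C_c^\infty(0,\pi)$, within $\eta/j_1$ of $(c_j)$ and $(s_j)$ in $L^2$, with $\int e_j=0$.

The functions $e_j$ and $\sqrt2\,d_j\sin nz$ are orthonormal and have zero mean, up to errors $O(n^{-\infty})$. Correcting the latter functions by $O(n^{-\infty})$ in $H^2$, we obtain an orthonormal family $(e_j,e_j^n)$ in $L^2_0\cap C_c^\infty$. Truncating $J$ at rank $j_1$ costs at most $\eta$ in norm. Hence, for large $n$,
$$\|L_n-L^0\|\le C\eta,\qquad L^0=\sum_{j\le j_1}\sigma_j^2(e_j\otimes e_j^n+e^n_j\otimes e_j),\qquad\sigma_j^2=\frac1{\sqrt2\,j},$$
where $C$ is an absolute constant. Moreover
\begin{equation}\label{e:Se}
n^{-2}S_ze_j=O(n^{-2}),\qquad n^{-2}S_ze_j^n=e_j^n+O(n^{-1}).
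\end{equation}
Let $P$ project $u$ and $q$ orthogonally onto the span of this family, and let $S'=(1-P)S_z(1-P)\ge0$. By (\ref{e:Se}), $\|S_z-S'\|\le4n^2$ for large $n$. Let $M^0$ be $M_n$ with $L^0$ in place of $L_n$.

\emph{Step 3: a weight.} Each mode passes from growth to decay, at a time which depends on $k$. We need a subadditive weight whose growth rate stays in a spectral gap all the same. Fix $\sigma\in(\sigma_{j_0+1},\sigma_{j_0})$. For a small $\delta>0$ set
$$f(s)=\sigma s-2\delta\sum_{j\le j_0}(s-\xi_j)_+,$$
$$g(s)=\frac{2f(s)}s-f'(s)+s=\sigma+s+2\delta\sum_{\xi_j<s}\Big(\frac{2\xi_j}s-1\Big).$$
Choose $\xi_{j_0}<\dots<\xi_1$ successively so that $g(\xi_j-0)=\sigma_j-\delta$. Then $\xi_j=\sigma_j-\sigma+O(\delta)$, and $g$ jumps by $2\delta$ at $\xi_j$. If $\delta$ is small, $f$ is concave and increasing, $g$ is increasing, and
\begin{equation}\label{e:gap}
|g-\sigma_j|\ge\delta\quad(j\le j_0),\qquad g\ge\sigma_{j_0+1}+\delta .
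\end{equation}
Define
$$\varpi(k,\tau)=\begin{cases}8\Lambda\kk+2n^2\kappa^2f\big(\kk/(n^2\kappa)\big),&\tau\le0,\\ \varpi(k,0)-4\kk\int_0^\tau\kappa-\tau/2,&\tau\ge0.\end{cases}$$
Since $\int_0^\infty\kappa=2\Lambda$, the function $\varpi+\tau_+/2$ is non-negative and subadditive in $k$. We also have $\partial_\tau\varpi\le0$. For $\tau<0$ and large $n$,
$$n^{-2}|k|^2-\partial_\tau\varpi=|k|\kappa\,g\big(|k|/(n^2\kappa)\big)\quad(k\ne0),\qquad-\partial_\tau\varpi(0,\tau)=\sigma k_0\kappa .$$
With $Y_k=e^\varpi y_k$ and time norms taken in $\tau$, we use
$$|y|=\sum_k\Big(\sup_\tau\|Y_k\|+\|(\kk\kappa)^{1/2}Y_k\|_{L^2}+n^{-1}\big\|\,\|Y_k\|_+\big\|_{L^2}\Big).$$
A right-hand side $F$ is measured by the sum over $k$ of the norms of $e^\varpi F_k$ in $L^1+(\kk\kappa)^{1/2}L^2$. By (\ref{bil}), the norm of $n^{-4}B(y,y')$ is at most
\begin{equation}\label{e:nl}
Cn^{-4}e^{\tau_n/2}n^2|y||y'|=Cn^{-1/4}|y||y'| .
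\end{equation}

\emph{Step 4: a right inverse.} We show that the left side of (\ref{e:y}) has a right inverse which is bounded uniformly in $n$ and $\eta$. For $\tau\le0$ and $k\ne0$ the weighted linear equation is
\begin{equation}\label{e:Y}
Y'+n^{-2}S'Y+|k|\kappa(g-M^0)Y=F+KY,
\end{equation}
where, because $\kappa\ge\Lambda$,
$$\|K\|\le\big(C\eta+C\Lambda^{-1}+o(1)\big)\kk\kappa\qquad(n\to\infty).$$

Take first $K=0$, and use the Hilbert norm
$$\big\langle\max(|L^0|,\sigma_{j_0+1}^2)u,u\big\rangle+\|q\|^2+\|v\|^2 .$$
It is equivalent to the original norm, with constants depending only on $j_0$. Diagonalize $L^0$. On an eigenvector with eigenvalue $\ell$, and with $h^2=\max(|\ell|,\sigma^2_{j_0+1})$, we have
$$\operatorname{Re}\langle M^0Y,Y\rangle=(h^2+\ell)\operatorname{Re}(u\bar q).$$
This is at most $\sigma_{j_0+1}\|Y\|^2$ unless $\ell=\sigma_j^2$ with $j\le j_0$. In that case the block is self-adjoint, with eigenvalues $\pm\sigma_j$. So the space splits orthogonally into $j_0$ eigenlines of $M^0$, with eigenvalues $\sigma_1,\dots,\sigma_{j_0}$, and an invariant complement on which $\operatorname{Re}M^0\le\sigma_{j_0+1}$. The operator $S'$ vanishes on the lines and is non-negative on the complement.

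On the complement we solve forward from $Y(\tau_-)=0$. On the $j$-th line the equation is $Y_j'+|k|\kappa(g-\sigma_j)Y_j=F_j$. By (\ref{e:gap}) and the monotonicity of $g$, its coefficient is at most $-\delta|k|\kappa$ before a certain time and at least $\delta|k|\kappa$ afterwards. We solve in both directions from the value $0$ at that time, or at the nearest endpoint of $[\tau_-,0]$. In all cases the energy inequality gives
$$\sup\|Y\|+\|(\kk\kappa)^{1/2}Y\|_{L^2}\le C\|F\|_{L^1+(\kk\kappa)^{1/2}L^2},$$
with $C$ depending only on $j_0,\sigma,\delta$. For $k=0$ we solve forward and get the same bound. We now fix $\Lambda$ large. For all small $\eta$ and large $n$, the term $KY$ in (\ref{e:Y}) is absorbed by a Neumann series.

Return to the original norm. For $\tau\le0$ the energy inequality
$$\tfrac12\tfrac d{d\tau}\|Y\|^2+n^{-2}\|Y\|_+^2\le C\kk\kappa\|Y\|^2+|\langle F,Y\rangle|$$
bounds the third term of $|y|$. For $\tau\ge0$ we continue forward in time, and there
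$$\tfrac12\tfrac d{d\tau}\|Y\|^2+n^{-2}\|Y\|_+^2+\kk\kappa\|Y\|^2\le|\langle F,Y\rangle| .$$
This gives the right inverse. It preserves real functions, and the functions in its range satisfy $v(\tau_-)=0$.

\emph{Step 5: an approximate solution.} For each $(k,j)$ in the target with $k\ne0$, put $b=\sigma_j|k|\kappa$ and consider
$$a_1'=ba_2,\qquad a_2'=ba_3+\tfrac12a_2,\qquad a_3'=ba_4-a_3,\qquad a_4'=ba_1-\tfrac12a_4 .$$
This system preserves non-negativity. For a non-negative solution, $\Sigma=\sum a_i$ satisfies $(b-1)\Sigma\le\Sigma'\le(b+\frac12)\Sigma$. Take non-negative solutions on $[-i,\infty)$ with $\Sigma(0)=1$, and let $i\to\infty$ along a subsequence. We obtain a solution on $\mathbb R$, whose components are positive because the coupling is cyclic. It satisfies
$$\Sigma\le Ce^{-2\sigma_j|k|\kappa+|\tau|}\quad(\tau\le0),\qquad\Sigma\le Ce^{\tau/2}\quad(\tau\ge0).$$
Since $(\kappa a_2)'=\kappa ba_3>0$, the bounded function $\kappa a_2$ has a positive limit at $+\infty$. We renormalize the solution so that this limit is $1$. Also $(\kappa a_4)'=-\kappa a_4+O(e^{-\tau/2})$, so $\kappa a_4\to0$.

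Define $y^a$ by
$$y^a_k=\sum_jp_{kj}\big(\sigma_j^{-1}(a_1e_j+a_3e_j^n),\ a_2e_j+a_4e_j^n,\ 0\big)\quad(k\ne0),\qquad y^a_0=0 .$$
As $\sigma_j>\sigma$ and $f(s)\le\sigma s$, the function $e^\varpi\Sigma$ is bounded, and it decays superexponentially as $\tau\to-\infty$. Thus $|y^a|\le C\log n$. By (\ref{e:Se}) and (\ref{e:nl}), the residual of $y^a$ in (\ref{e:y}) has norm at most $C\eta+o(1)$ as $n\to\infty$. Here $C\eta$ comes from $L_n-L^0$, and $C$ does not depend on $\eta$. The terms $n^{-4}B(y^a,\cdot)$ and $n^{-4}B(\cdot,y^a)$ have norm $o(1)$ and are absorbed in the right inverse. So (C) gives a solution with $|y-y^a|\le C\eta+o(1)$.

We have $X(0)\in E_0$, because $v(\tau_-)=0$. Since $e^{-\varpi}\le n^{7/4}$, both $\|U(T')\|_E$ and $\int_0^{T'}\sup|U|\,dt$ are $O(n^{-1/4}\log n)$. At $\tau=\tau_n$ we have $\kappa e^{-\varpi}\le\Lambda$, so $\kappa q$ is within $C\eta+o(1)$ of $\sum_{k\ne0}p_{kj}e^{ik\cdot x}c_j$. At the same time $n^4\kappa^2\sin nz$ has norm $O(n^{-1/2})$ in $E$. It remains to take $\eta$ small and then $n$ large.
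\eproof

\subsection{Turning temperature into velocity}

\begin{prpstn}\label{p:kick}
Every $Z\in E_0$ is reached quickly from $\{(0,\theta_0):\theta_0\in C_c^\infty(\Omega)\}$.
\end{prpstn}

\bproof
Let $e$ be $(1,0)$ or $(0,1)$. Let $U_*,H,\Theta_*$ be smooth and compactly supported in $\Omega$, with $\int U_*\,dz=0$. We show that $(U_*+e\,\partial_zH,\Theta_*)$ is reached quickly from $\{(U_*,\theta_0):\theta_0\in C_c^\infty\}$. Two applications of this claim, one for each $e$, give the result by density and proposition \ref{p:stab}(a).

Let $N\in k_0\mathbb N$ be large and $\mu=N^{-1/2}$. We seek $U=NV$ and $\theta=N^2\Theta$, where $\mathbf X=(V,\Theta)$ is a function of $(\tau,x,\vartheta,z)$, $2\pi$-periodic in $\vartheta$, evaluated at $\tau=N^2t$ and $\vartheta=Ne\cdot x$. With $D=e\,\partial_\vartheta+\mu^2\nabla$, it is enough to solve
\begin{equation}\label{e:prof}
\begin{array}{c}
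\partial_\tau\mathbf X-D^2\mathbf X-\mu^4\partial_z^2\mathbf X+V\cdot D\mathbf X+W\partial_z\mathbf X+(DP+\mu^4\alpha V^\perp,\ \mu^4\gamma W)=0,\smallskip\\
\partial_zP=\Theta,\qquad W=-\int_0^zD\cdot V,\qquad W|_{z=\pi}=0,
\end{array}
\end{equation}
with Dirichlet conditions, for $0\le\tau\le\tau_N=\log^2N$.

\emph{Step 1: the amplitude.} There is a complex function $\varphi\in C_c^\infty(\Omega)$ such that
\begin{equation}\label{e:phi}
\operatorname{Im}(\bar\varphi\varphi_z)=8H,\qquad\int_0^\pi\varphi_z^2\,dz=0 .
\end{equation}
Indeed, take real functions $\chi_1,\chi_2,\chi_3\in C_c^\infty(0,\pi)$ with disjoint supports, with $\chi_1=1$ on the support of $H$ and $\int\chi_2'^2=\int\chi_3'^2=1$. Put $\varphi_1=\chi_1(1+8i\int_0^zH)$ and $c(x)=\int(\partial_z\varphi_1)^2dz$. Then
$$\varphi=\varphi_1+\tfrac12(1-c)\chi_2+\tfrac i2(1+c)\chi_3$$
satisfies (\ref{e:phi}).

\emph{Step 2: the expansion.} We construct $V\approx\sum_{j\le3}\mu^jV_j$ and $\Theta\approx\sum_{j\le4}\mu^j\Theta_j$. The first order of (\ref{e:prof}) is solved by
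$$V_1=\tau e^{-\tau}\operatorname{Re}(\varphi_ze^{i\vartheta})\,e,\qquad P_1=e^{-\tau}\operatorname{Re}(i\varphi_ze^{i\vartheta}),\qquad\Theta_1=\partial_zP_1 .$$
The next orders have the form
$$(\partial_\tau-\partial_\vartheta^2)\Theta_j=F_j,\qquad(\partial_\tau-\partial_\vartheta^2)V_j+e\,\partial_\vartheta P_j=F'_j,$$
with $\partial_zP_j=\Theta_j$ and $\partial_\vartheta\int e\cdot V_j\,dz=0$. The right sides involve only lower orders, and the equation for $V_j$ is imposed only for $j\le3$.

Let $\mathcal C$ be the space of finite sums of terms $\tau^{i_1}e^{-i_2\tau}e^{il\vartheta}f(x,z)$, with integers $i_1\ge0$, $i_2\ge1$ and with $f$ smooth. The operator $\partial_\tau-\partial_\vartheta^2$ has a right inverse on $\mathcal C$ which leaves the factors $f$ unchanged. On harmonics $l\ne0$ we may also impose a zero initial value.

At order two the right sides come from the transport terms. For any amplitude $f$,
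\begin{multline*}
\big(\operatorname{Re}(\varphi_ze^{i\vartheta})\partial_\vartheta-\operatorname{Re}(i\varphi e^{i\vartheta})\partial_z\big)\operatorname{Re}(fe^{i\vartheta})\\
=-\tfrac12\partial_z\operatorname{Im}(\bar\varphi f)+\tfrac12\operatorname{Re}\big(i(\varphi_zf-\varphi f_z)e^{2i\vartheta}\big).
\end{multline*}
We use this with $f=\varphi_z$ and $f=i\varphi_{zz}$. Let $\psi=\varphi_z^2-\varphi\varphi_{zz}$, and note that $\int\psi\,dz=0$ by (\ref{e:phi}). We can take $\Theta_2\in\mathcal C$, and we can take the second harmonics of $\Theta_2$, $P_2$ and $V_2$ proportional to $\psi_z$, $\psi$ and $e\psi$, the last one vanishing at $\tau=0$. For the $\vartheta$-mean of $V_2$ we take
$$U_*+4\Big(\int_0^\tau s^2e^{-2s}ds\Big)e\,\partial_zH .$$
Thus $V_2$ has compact support in $z$ and zero vertical mean. It equals $U_*$ at $\tau=0$, and it differs from $U_*+e\,\partial_zH$ by an element of $\mathcal C$.

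At order three the right sides lie in $\mathcal C$ and contain only odd harmonics. We take $\Theta_3,V_3\in\mathcal C$ with $V_3(0)=0$, choosing the part of $P_3$ which is independent of $z$ so that $\int e\cdot V_3\,dz=0$. At order four we take $\Theta_4\in\Theta_*+\mathcal C$. Every term of $F_j$ contains a derivative of an earlier $\Theta_i$. So $F_j\in\mathcal C$, and all the $\Theta_j$ have compact support in $z$.

Only $V_3$ violates the boundary conditions. Let $\chi_N(z)$ be a standard cutoff at distance $1/N$ from the boundary, and let $\chi_0\in C_c^\infty(0,\pi)$ have integral $1$. Let $Q$ be the Fourier multiplier in $(x,\vartheta)$ which projects onto the vector $le+\mu^2k$. We replace $V_3$ by
$$\chi_NV_3-\chi_0\,Q\int_0^\pi\chi_NV_3\,dz .$$
For $l\ne0$ and $v\perp e$ we have $|Qv|\le2\mu^2|k||v|$. So the second term is $O(\mu^2)$ with all its derivatives. The resulting sum $\mathbf X^a$ satisfies the boundary conditions and the constraint exactly.

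\emph{Step 3: the error.} Let $\|\cdot\|_{co}$ be the $L^2$ norm of all products of at most four of the fields $\partial_{x_1},\partial_{x_2},\partial_\vartheta$ and $\mathcal Z=\sin z\,\partial_z$. This is a conormal norm, as in \cite{MR}. The cutoff affects a layer of width $\mu^2$, so $\|1-\chi_N\|_{co}\le C\mu$ and $\|\chi_N'\|_{co}\le C\mu^{-1}$. Hence the residual of $\mathbf X^a$ in the velocity equation is $R+\mu^2\partial_zR'$, with $\|R\|_{co}+\|R'\|_{co}\le C\mu^4$. In the temperature equation it is $O(\mu^5)$. Both bounds are uniform in $\tau\ge0$.

Write $\mathbf X-\mathbf X^a=(V',\Theta')$ and $Y=(V',\mu^{-1/2}\Theta')$, with $Y(0)=0$. The functions $\mathbf X^a$, $D\mathbf X^a$, $\partial_z\mathbf X^a$ and $W^a/\sin z$ are $O(\mu)$ in $L^\infty$, with all their conormal derivatives. We apply these derivatives to the linearized equation and use the following facts.
\begin{itemize}
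\item The pressure term independent of $z$ is annihilated by $\mathcal Z$, and it is orthogonal to the horizontal derivatives of $V'$.
\item The term $W^a\partial_z=(W^a/\sin z)\mathcal Z$ contributes $O(\mu)\|Y\|_{co}^2$, after one integration by parts.
\item The commutator $[\mathcal Z^j,\partial_z^2]$ is a combination of $\partial_z^2\mathcal Z^i$ and $\partial_z\mathcal Z^i$ with $i<j$ and with smooth coefficients. After integration by parts it is absorbed by the vertical viscosity, provided that each additional $\mathcal Z$ has a small fixed weight in the norm.
\item All other lower-order terms, including $D\int_0^z\Theta'$, are bounded by $C\mu^{1/2}(\|Y\|_{co}+\|DY\|_{co})$.
\end{itemize}
For a right-hand side $F+\mu^2\partial_zF'$ we obtain
\begin{multline*}
\tfrac d{d\tau}\|Y\|_{co}^2+c\big(\|DY\|_{co}^2+\mu^4\|\partial_zY\|_{co}^2\big)\\
\le C\mu^{1/2}\|Y\|_{co}^2+C\|F\|_{co}\|Y\|_{co}+C\|F'\|_{co}^2 .
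\end{multline*}
As $\mu^{1/2}\tau_N\to0$, the linear problem has a solution with
$$|Y|:=\|Y\|_{L^\infty_\tau co}+\|DY\|_{L^2_\tau co}+\mu^2\|\partial_zY\|_{L^2_\tau co}\le C\big(\|F\|_{L^1_\tau co}+\|F'\|_{L^2_\tau co}\big).$$

In the quadratic terms we estimate $V'$ and $W'$ in $L^\infty_z$, and we use $H^2\subset L^\infty$ in the three variables $(x,\vartheta)$. This gives
$$\|V'\cdot DY+W'\partial_zY\|_{co}\le C\|DY\|_{co}\|\partial_zY\|_{co},$$
and the corresponding bilinear bound. So (C) applies with $C_2=C\mu^{-2}$ and a residual $O(\mu^4\tau_N)$. It yields $|Y|\le C\mu^4\tau_N$.

The norm $\|\cdot\|_{co}$ controls the sum of the $L^2_z$ norms of the Fourier coefficients in $(x,\vartheta)$. The substitution $\vartheta=Ne\cdot x$ does not increase this sum. So we have a solution of (\ref{PE}) with $U(0)=U_*$ and $\theta(0)\in C_c^\infty(\Omega)$. At $\tau=\tau_N$ the elements of $\mathcal C$ are $O(N^{-\infty})$, and in $E^\sharp$
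$$U=U_*+e\,\partial_zH+O(\mu^2\tau_N),\qquad\theta=\Theta_*+O(\mu^{1/2}\tau_N).$$
Finally $\int\sup|U|\,dt=N^{-1}\int_0^{\tau_N}\sup|V|\,d\tau\to0$.
\eproof

\subsection{Creating a depth-averaged velocity}

\begin{prpstn}\label{p:layer}
Every $Z\in E$ is reached quickly from $E_0$.
\end{prpstn}

\bproof
We may assume that $Z=(U_1,\Theta_1)$ is a trigonometric polynomial in $x$ with coefficients in $C_c^\infty(0,\pi)$. The field $\bar U=\int U_1dz$ is divergence free. We cancel it by a thin layer at the wall $z=0$, which diffusion then removes. Let $\chi$ equal $1$ near $0$ and $0$ near $\pi$, and put
$$G_N=c_N\chi(z)\frac{N^2z}{(1+N^2t)^{3/2}}\exp\Big(-\frac{N^2z^2}{4(1+N^2t)}\Big),\qquad0\le t\le1/N,$$
where $c_N\to1/2$ is chosen so that $\int G_N(0,z)\,dz=1$. This function solves the heat equation up to $O(N^{-\infty})$, and
$$\|G_N\|_{L^s}+\|z\partial_zG_N\|_{L^s}\le CN^{1-1/s}(1+N^2t)^{-1+1/(2s)},\qquad s=2,\infty .$$

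Let $X^a=Z-(\bar UG_N,0)$. Then $X^a(0)\in E_0$, and the vertical velocity of $X^a$ is that of $Z$, which is $O(z)$. The residual of $X^a$ is therefore bounded by $C(1+|G_N|+|z\partial_zG_N|+G_N^2)$ on each of finitely many modes. Its norm $[\cdot]'$ in $E^\sharp$ is $O(N^{-1/2})$.

For a perturbation $Y$ with vertical velocity $w$, Hardy's inequality gives $\|w_k/z\|\le2\|Y_k\|_+$. So, on any subinterval $I$,
$$[AY+B(X^a,Y)+B(Y,X^a)]'\le C\Big\|1+\frac N{1+N^2t}\Big\|_{L^2(I)}[Y]_+ .$$
The $L^2$ norm on the right is bounded on $[0,1/N]$, uniformly in $N$. Splitting this interval into a bounded number of pieces, we see from (\ref{lin}) that the linearized problem has a uniformly bounded solution operator. By (C) there is a solution with $X(0)=X^a(0)$ and $[X-X^a]=O(N^{-1/2})$. We conclude because $\|G_N(1/N)\|_{L^2}=O(N^{-1/4})$ and $\int_0^{1/N}\|G_N\|_{L^\infty}dt\to0$.
\eproof

\subsection{Moving the floats}\label{ss:pulse}

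Fix a real $\phi\in C_c^\infty(1,2)$ with $\int\phi(\xi)\xi^{-1}d\xi=1$, and set
$$\Gamma(\tau,s)=-\int\phi(\xi)\xi^{-1}e^{-\xi^2\tau}\cos(\xi s)\,d\xi,\qquad G(s)=\int_0^\infty\Gamma_s(\tau,s)\,d\tau .$$
Then $\Gamma_\tau=\Gamma_{ss}$, $G(0)=0$ and $G'(0)=1$. On each strip $|\operatorname{Im}s|\le C$, the function $\Gamma$ and its derivatives are $O(e^{-\tau}(1+|s|)^{-j})$ for every $j$.

Given a real function $\zeta(x)$, a unit vector $e$ and $h>0$, we call \emph{pulse} the vector field
\begin{equation}\label{e:pulse}
hN^2\Gamma_s(N^2t,\zeta(x))\,e,\qquad0\le t\le t_N=N^{-2}\log^2N .
\end{equation}

\begin{prpstn}\label{p:pulse}
Let $\mathcal P$ be a bounded set of real trigonometric polynomials of bounded degree. There is $h_0>0$ with the following property. Let $\zeta\in\mathcal P$, $|e|=1$, $0<h\le h_0$, $1\le l\le r$, $(0,\Theta)\in E$ and $\eps>0$. For all large $N$ there is a solution on $[0,t_N]$ such that
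$$X(0)\in E_0,\qquad\|X(t_N)-(0,\Theta)\|_E\le\eps,$$
and whose velocity is within $\eps$, in $L^1_tL^\infty_x$, of (\ref{e:pulse}) at depth $z_l$ and of $0$ at the other depths $z_{l'}$.
\end{prpstn}

It matters that $h_0$ does not depend on $\Theta$.

\bproof
We may assume that $\Theta$ is a trigonometric polynomial in $x$ with coefficients in $C_c^\infty((0,\pi)\setminus\{z_l\})$. Choose $\chi\in C_c^\infty(0,\pi)$ with $0\le\chi\le1$, equal to $1$ near $z_l$, whose support avoids that of $\Theta$ and the other depths. With $\tau=N^2t$ and $s=N(z-z_l)+\zeta(x)$, put
$$U^a=hN\partial_z\big(\chi\Gamma(\tau,s)\big)e,\qquad w^a=-hN\chi\Gamma_s\,e\cdot\nabla\zeta,\qquad X^a=(U^a,\Theta).$$
Then $X^a\in E_0$, and $U^a$ has the required values at all the depths. Where $\chi=1$ we have
$$U^a\cdot\nabla s+w^a\partial_zs=0,\qquad(\partial_t-\partial_z^2)U^a=0 .$$
The first identity is Prandtl's transposition. It follows that $B(X^a,X^a)$ and $(\partial_t-\partial_z^2)U^a$ are $O(N^{-\infty})$.

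Shifting the $x$ contour, we get for $j=1,2,\infty$ and large $N$
\begin{equation}\label{e:Ua}
\|U_k^a\|_{L^j}+N^{-1}\|\partial_zU^a_k\|_{L^j}+N\|w_k^a\|_{L^j}\le ChN^{2-1/j}e^{-\tau-3|k|}.
\end{equation}
Here and below, $C$ does not depend on $\Theta$ or $\chi$.

The dangerous term in the linearized equation is $w\partial_zU^a$. It is controlled by the $L^1_z$ norm of the velocity, a norm used for the PEs in \cite{GGHHK}. We first check that the projected heat semigroup is bounded on $L^1(0,\pi)$, uniformly in $k$ and in $t\le1$. For the component of the velocity orthogonal to $k$, and for $k=0$, this is the maximum principle. For the component along $k$, the resolvent of the vertical operator is
$$F\mapsto R_\lambda F-\frac{\int R_\lambda F}{\int R_\lambda1}R_\lambda1,$$
where $R_\lambda=(\lambda-\partial_z^2)^{-1}$ is the Dirichlet resolvent. For large $\lambda$ with $|\arg\lambda|\le3\pi/4$, we have $\|R_\lambda\|_{L^1\to L^1}\le C/|\lambda|$ and
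$$\int R_\lambda1=\lambda^{-1}\big(\pi-2\lambda^{-1/2}\tanh(\pi\sqrt\lambda/2)\big)\sim\pi/\lambda .$$
The Cauchy integral for the semigroup then gives the bound.

Write $X-X^a=Y=(u,\theta')$, with $Y(0)=0$, and work in $E^\sharp$. Let $\rho=(1+\tau)^{-1}$ and $\dot\rho=d\rho/dt$. Set
$$|Y|_j=\sum_k\Big(\sup_te^{\rho|k|}\|Y_k\|_{L^j}+(1+|k|)\int_0^{t_N}|\dot\rho|e^{\rho|k|}\|Y_k\|_{L^j}\,dt\Big),$$
$$|Y|=[e^{\rho|k|}Y]+|Y|_2+N^{1/2}|u|_1 .$$
For a right-hand side $F$ with velocity component $F^U$, set
$$|F|'=[e^{\rho|k|}F]'+N^{1/2}\sum_k\int_0^{t_N}e^{\rho|k|}\|F_k^U\|_{L^1}\,dt .$$
We have $\int_{t'}^{t_N}|k||\dot\rho(t)|e^{(\rho(t)-\rho(t'))|k|}dt\le1$. So Duhamel's formula and (\ref{lin}) give $|Y|\le C|\partial_tY+SY|'$.

Let $w$ be the vertical velocity of $u$. We use (\ref{e:Ua}) together with
$$N^2e^{-\tau}\le C|\dot\rho|,\qquad N^2\le C|\dot\rho|\log^4N,\qquad\|w_k\|_{L^\infty}\le|k|\|u_k\|_{L^1}.$$
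The linear terms satisfy
\begin{align*}
|U^a\cdot\nabla Y|'+|u\cdot\nabla U^a|'&\le Ch\big(|Y|_2+N^{1/2}|u|_1\big),\\
|w\partial_zU^a|'&\le ChN^{1/2}|u|_1,\\
|w^a\partial_zY|'&\le Ch\,[e^{\rho|k|}Y]_+,\\
|AY|'+|u\cdot\nabla\Theta+w\partial_z\Theta|'&\le C_\Theta N^{-3/2}\log^4N\,|Y|_2 .
\end{align*}
In the third line we used that $w^a$ is $O(h)$ in $L^2_tL^\infty_z$ and $O(hN^{-1/2})$ in $L^2_tL^2_z$. For small $h$ and large $N$, the linearized operator thus has an inverse of norm at most $C$.

By (\ref{bil}), $|B(Y,Y')|'\le CN^{1/2}|Y||Y'|$. The horizontal viscosity and the Coriolis force, acting on $U^a$, contribute at most $ChN^{-1/2}$ to the norm of the residual. The other terms of the residual contribute $o(N^{-1/2})$. So (C) applies when $h\le h_0$ and $N$ is large, with $h_0$ depending only on $C$. It gives $|Y|=O(N^{-1/2})$. We conclude with (\ref{bil}) and $U^a(t_N)=O(N^{-\infty})$.
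\eproof

\section{Existence of an exact control}\label{sec:end}

\subsection{Tracking a prescribed motion}

We prove theorem \ref{th1}. All choices are uniform with respect to the parameter. Take $t_0<T$ as in proposition \ref{p:stab}(c), for the accuracy $\eps/4$, and so small that the $\Psi_l$ move points by at most $\eps/4$ during a time $t_0$.

\emph{Step 1: a train of pulses.} Let $\eps_1>0$. We approximate each component $b_l^i$, $i=1,2$, uniformly within $\eps_1$ by a trigonometric polynomial $\tilde b_l^i(t,\cdot)$ of fixed degree, with coefficients continuous in $t$ and in the parameter. Since $G(0)=0$ and $G'(0)=1$, there is $\varsigma>0$ such that
$$|\varsigma^{-1}G(\varsigma\tilde b_l^i)-b_l^i|\le2\eps_1 .$$
Let $\mathcal P$ be the set of all the functions $\varsigma\tilde b_l^i(t,\cdot)$. Divide $[0,T-t_0]$ into equal steps of length $\delta$, with $h=\delta/\varsigma\le h_0$.

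The $n$-th step of the train consists of a rest of duration $\delta$, followed by $2r$ pulses. The pulse with indices $(l,i)$ acts at depth $z_l$, with $\zeta=\varsigma\tilde b_l^i(n\delta,\cdot)$ and with $e$ the $i$-th basis vector. We allow short additional rests between these pieces. The total duration of the pulses and of the additional rests is required to be at most $\min(\delta,t_0/2)$.

The Lipschitz constant of a pulse has time integral $O(h)$, uniformly in $N$. Its flow moves points by $O(h)$ at all times. At time $t_N$ this flow is
$$x\mapsto x+hG(\zeta(x))e+O(h^2)+O(N^{-1}).$$
If all the values of $N$ exceed $h^{-2}$, the $n$-th step therefore acts at depth $z_l$ as
$$x\mapsto x+\delta\,b_l(n\delta,x)+O(\delta\eps_1)+O(h^2).$$
The constant in $O(\delta\eps_1)$ is absolute, and that in $O(h^2)$ depends only on $\mathcal P$. This is a perturbed Euler scheme for $b_l$. We choose $\eps_1$ small, and then $\delta$ small. By the discrete Gronwall lemma, the flow of any such train stays within $\eps/4$ of $\Psi_l$.

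The Lipschitz constant of the whole train has time integral at most $CT/\varsigma$, whatever the values of $N$. So there is $\eps_2>0$, independent of these values, with the following property. If a velocity is within $\eps_2$ of such a train in $L^1_tL^\infty_x$ at each depth $z_l$, then its float maps are within $\eps/2$ of the $\Psi_l$.

\emph{Step 2: realization by one solution.} We construct the solution backwards in time. The last piece starts in $E_0$ and ends near $X_T$, by proposition \ref{p:layer}. By proposition \ref{p:kick}, we place before it a short piece which starts from a state $(0,\Theta)$.

Suppose that the solution built so far starts from a state $(0,\Theta)$. We place before it the preceding element of the train. This is given by proposition \ref{p:delay} if it is a rest of duration $\delta$, and by proposition \ref{p:pulse} if it is a pulse. In both cases the new piece starts in $E_0$. We then apply proposition \ref{p:kick} again, and the solution starts once more with zero velocity. The pieces given by propositions \ref{p:kick} and \ref{p:layer} are the additional rests.

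Each new piece is chosen after all the later ones. It can therefore be made to end as close as we wish to their initial state. By proposition \ref{p:stab}(a), its continuation exists for the required time and is as close as we wish, in the norm $[\cdot]$, to the solution already built. The number of pieces was fixed in step 1. So the velocity errors can be made to total less than $\eps_2$, and the durations can be made to satisfy the requirement of step 1.

We obtain a single solution, which starts from $(0,\theta_0)$ with $\theta_0\in C_c^\infty(\Omega)$. At a time between $T-t_0$ and $T-t_0/2$, it is as close as we wish to $X_T$ in $E$. We let it evolve until $T$. By proposition \ref{p:stab}(c), we have $\|X(T)-X_T\|_{\U}\le\eps$, and the floats move by at most $\eps/4$ during this last interval. Hence $|\Phi_l-\Psi_l|\le\eps$ on $[0,T]$. By proposition \ref{p:stab}(b), $X\in C([0,T];\U)$.

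Finally, the solution depends continuously on the parameter in the norm $[\cdot]$. So its velocity does in $L^1_tL^\infty$, by (\ref{bil}). Each of these velocities is Lipschitz in $x$, and Gronwall's lemma gives the continuity of the $\Phi_l$. This proves theorem \ref{th1}.\eproof

\subsection{Fitting the observations exactly}

We prove theorem \ref{th2}. Compatibility is necessary, because each $\Phi_l(t,\cdot)$ induces a homeomorphism of the torus.

Assume that the data are compatible. The configurations without collision form the complement, in $\mathbb R^{2M}$, of a locally finite union of affine subspaces of codimension two. This set is open and connected. So there are smooth paths $\xi_j:[0,T]\to\mathbb R^2$ without collision such that $\xi_j(0)=d_{0j}$ and $\xi_j(t_i)=d_{ij}$.

Choose smooth functions $\psi_i(t)$, $1\le i\le q$, with $\psi_i(0)=0$ and $\psi_i(t_{i'})=\delta_{ii'}$. For $\lambda=(\lambda_{ij})$ in the cube $K=[-\varrho,\varrho]^{2Mq}$, put
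$$\xi_j^\lambda(t)=\xi_j(t)+\sum_i\psi_i(t)\lambda_{ij}.$$
If $\varrho$ is small, the paths at a common depth remain uniformly separated on the torus. Let $\chi$ be a smooth function on the torus with $\chi(0)=1$ and with small enough support. Then the $\xi_j^\lambda$ are integral curves of the fields
$$b_l^\lambda(t,x)=\sum_{l(j)=l}\chi\big(x-\xi_j^\lambda(t)\big)\,\dot\xi_j^\lambda(t).$$

Apply theorem \ref{th1} to this family, with accuracy $\min(\eps,\varrho)$. The misfit
$$F(\lambda)=\big(\Phi^\lambda_{l(j)}(t_i,d_{0j})-d_{ij}\big)_{ij}$$
is continuous on $K$, and $|F(\lambda)-\lambda|_\infty\le\varrho$. So $\lambda\mapsto\lambda-F(\lambda)$ maps $K$ into itself. As in the proofs of exact controllability in finite-dimensional projections \cite{AS,Sh}, Brouwer's theorem provides a fixed point. At that point $F(\lambda)=0$, and the corresponding solution fits all the observations.\eproof

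\end{document}
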